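# The Noise Limit of Multiple Kernel Learning: Conditional Hardness for Standard Kernels and High-Degree Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much label noise an efficient multiple kernel learning algorithm can tolerate. When the clean data are separable with margin $\gamma$, the hinge loss tolerates a noise level of order $\gamma$. Assuming that Clique has no randomized fixed-parameter algorithm, we show that at the adversarial noise level $\gamma^{1-\varepsilon}$, no efficient learner can return a polynomial threshold classifier of degree up to $\gamma^{-\varepsilon/320}$ that is noticeably better than a random guess. The same holds for combinations of any number of dot-product kernels, mixtures of isotropic Gaussian kernels, and learned Gaussian kernels that are not too narrow, provided that predictions are required to have an exponentially small margin. The training objective is arbitrary and need not be convex. For these classifiers, the exponent attained by the hinge loss is therefore optimal.

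## 1. Introduction

Multiple Kernel Learning (MKL) (Lanckriet et al., 2004) selects a kernel together with a classifier. Yang et al. (2012) studied it when some labels are wrong and only the overall noise level $q$ is known. They proposed a convex worst-case formulation and compared it with a non-convex best-case formulation, for which they doubted that an efficient algorithm exists. They left open how the noise level could be found.

Behind these issues lies a basic question: how much noise can *any* efficient formulation of MKL tolerate? If the clean labels have margin $\gamma$, the ordinary hinge loss already handles $q$ of order $\gamma$. The existing lower bounds near this level apply to convex losses. The existing worst-case hardness results apply to every algorithm, but they concern linear or constant-degree classifiers, and larger noise. Neither excludes the natural remedy of combining rich kernels with a robust non-convex objective.

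In this work, we rule out this remedy for the standard kernel families, assuming that Clique has no randomized fixed-parameter algorithm. At noise level $\gamma^{1-\varepsilon}$, even weak learning is intractable. This is so although the target is linear and the learner may use either a polynomial of degree $\gamma^{-\Omega(\varepsilon)}$ or a multiple kernel classifier whose ratio of norm to margin is $\exp(\gamma^{-\Omega(\varepsilon)})$.

The key idea is to perturb each example by a sum of many independent test vectors. A polynomial that reads the label must have a large gradient in the label direction. Unless a given graph contains a clique, its gradient is then large along many of the test vectors too, and this forces its degree to be high. The same construction shows that estimating the noise level is intractable under our assumption.

## 2. Related Work

Our work is related to learning large-margin classifiers with adversarial noise. Long & Servedio (2011) and Birnbaum & Shalev-Shwartz (2012) improve on the hinge loss by a factor of $\sqrt{\log(1/\gamma)}$. Daniely et al. (2014) prove that efficient convex learners with a fixed kernel gain at most a polylogarithmic factor. Their bound is unconditional and allows general fixed kernels. Ours is conditional and restricts the kernel family, but it covers every efficient training method, including those based on non-convex robust losses (Xu et al., 2006). It also allows the kernels to be selected from the data.

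Our work is also related to hardness of learning. At any constant noise level, it is NP-hard to find a weakly accurate halfspace (Feldman et al., 2006; Guruswami & Raghavendra, 2006) or a weakly accurate polynomial threshold function of constant degree (Bhattacharyya et al., 2018). For halfspace outputs, Diakonikolas et al. (2019) exclude an approximation ratio of $\gamma^{-c}$, for some constant $c>0$, under the Sliding Scale Conjecture. Daniely (2016) treats arbitrary outputs under average-case assumptions, with subpolynomial ratios. We obtain the optimal noise exponent and polynomial degree simultaneously, from a worst-case assumption.

Several of our tools have earlier sources.

- Lemma 1 is a version of the lossless expansion of multiplicity codes due to Kalev & Ta-Shma (2022), which builds on Guruswami et al. (2009). We include a short proof by their method.
- Its use for signed vectors follows Berinde et al. (2008).
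- Sparse tables of polynomial evaluations also appear in the 2026 polynomial-factor hardness of the nearest codeword problem, due to OpenAI (see Gao, 2026, for this line of work).
- Hiding a bit behind random equations and sparse noise goes back to Alekhnovich (2003).
- Restricting a polynomial to a random closed curve, in order to bound its sensitivity, is an idea of Kane (2011).

## 3. Hardness of Multiple Kernel Learning from Noisy Labels

We first describe the classifiers and the noise model, and state the main results. We then construct a random test for linear classifiers, and finally extend it to polynomials and kernels. The lemmas are proved in the supplementary material that follows the conclusions.

### 3.1. Multiple Kernel Learning (MKL)

Instances lie in the Euclidean unit ball and labels lie in $\{-1,1\}$. We set $\operatorname{sign}(t)=1$ for $t>0$ and $\operatorname{sign}(t)=-1$ otherwise. Matrix norms are operator norms.

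For $M\ge1$, let $\mathcal K_M$ consist of the following kernels.

- **(K1)** $\kappa(x,x')=\sum_{j\ge0}c_j\langle Ax,Ax'\rangle^j$, where $c_j\ge0$, $\sum_jc_j\le1$ and $\|A\|\le1$.
- **(K2)** $\kappa(x,x')=\int e^{-t\|x-x'\|^2}d\nu(t)$, where $\nu$ is a probability measure on $[0,\infty)$.
- **(K3)** $\kappa(x,x')=e^{-\|A(x-x')\|^2}$, where $\|A\|^2\le M$.

Type (K1) includes normalized linear and polynomial kernels on any subset of the features. Type (K2) includes Gaussian, Laplace and Matérn kernels of every width. Type (K3) includes Gaussian kernels on individual features and Gaussian kernels with a learned metric.

An MKL classifier is a sum of functions $f_j$ from the Reproducing Kernel Hilbert Spaces $\mathcal H_{\kappa_j}$, regularized by the sum of their norms (Micchelli & Pontil, 2005). We consider the class

$$\mathcal F_M=\Big\{f=b_0+\sum_{j=1}^mf_j:\ m\ge1,\ b_0\in\mathbb R,\ \kappa_j\in\mathcal K_M,\ \sum_j\|f_j\|_{\mathcal H_{\kappa_j}}\le e^M\Big\}.$$

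We also consider the class $\mathcal P_M$ of all Boolean functions of the signs of at most $M$ polynomials, each of degree at most $M$. Their coefficients are unrestricted.

A distribution of $(x,y)$ is **$(\gamma,q)$-noisy** if some $w$ with $\|w\|_1\le1$ satisfies

$$|\langle w,x\rangle|\ge\gamma\ \text{ almost surely},\qquad \Pr[y\ne\operatorname{sign}\langle w,x\rangle]\le q.$$

The clean labels then have margin $\gamma$ both for a single linear kernel and for MKL with one linear kernel per feature. As in Yang et al. (2012), the probability of a wrong label may depend on the instance.

### 3.2. The Noise Limit

A learner receives $\gamma$ and independent examples. It is *efficient* if it runs in time polynomial in the dimension and $1/\gamma$, and its output can be evaluated in such time. Real-valued outputs need only be evaluated to within $1/4$. A learner is *over a class* if its output belongs to that class on every input. The output may be represented in any way.

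**Assumption 1.** *No randomized algorithm decides whether an $n$-vertex graph has a $k$-clique in time $F(k)n^{O(1)}$, for a computable function $F$.*

This is the randomized form of $\mathrm{FPT}\ne\mathrm{W}[1]$. It follows from the randomized Exponential Time Hypothesis (Chen et al., 2006).

**Theorem 1.** *Fix $\varepsilon\in(0,1)$ and let $M=\gamma^{-\varepsilon/320}$. Under Assumption 1, no efficient learner over $\mathcal P_M$ has the following guarantee for all sufficiently small $\gamma$. On every $(\gamma,\gamma^{1-\varepsilon})$-noisy distribution of dimension at most $1/\gamma$, with probability at least $2/3$, it returns $H$ such that*

$$\Pr[H(x)=y]\ge\frac12+\frac1M.$$

**Theorem 2.** *Under Assumption 1, the conclusion of Theorem 1 also holds for efficient learners over $\mathcal F_M$, with the guarantee*

$$\Pr[yf(x)\ge1]\ge\frac12+\frac1M.$$

**Remark:** The noise exponent is optimal. The function $\langle w,x\rangle/\gamma$ has expected hinge loss at most $2q/\gamma$, and $\Pr[2yf(x)<1]$ is at most twice the expected hinge loss of $f$. Linear hinge loss minimization therefore meets both guarantees when $q\le\gamma/10$ and $\gamma$ is small.

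**Remark:** Since the norm may be as large as $e^M$, the condition $yf(x)\ge1$ asks only for a normalized margin of $e^{-M}$. Theorem 1 has no margin or norm condition on the output.

We can also answer the question about the noise level, in the worst case.

**Corollary 1.** *Under Assumption 1, and with $\varepsilon$ and $M$ as above, no algorithm running in time polynomial in the dimension and $1/\gamma$ can distinguish, from samples, between a $(\gamma,\gamma^{1-\varepsilon})$-noisy distribution and one on which every classifier in $\mathcal P_M$ has error at least $1/2-1/M$.*

### 3.3. A Random Test for Linear Classifiers

We start from a graph with parts $V_1,\dots,V_k$ of $n$ vertices each, and ask for a clique with one vertex in every part. The usual $k$-clique problem reduces to this by taking $k$ copies of the vertex set.

Fix an even constant $K\ge100$. By adding isolated vertices, we may assume that $n$ exceeds any required computable function of $k$ and $K$. Choose a prime $p$ between $(\log n)^{4K}$ and $2(\log n)^{4K}$, and set

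$$b=\lceil\log_pn\rceil,\quad r=Kb,\quad h=\lceil p^{1-1/K}\rceil,\quad N=n^{K-2},\quad d=n^{K+4},\quad\delta=\frac1{100k^2}.$$

For large $n$,

$$\frac{2r^2h}{p}\le\frac{4K^2}{\log^2n}\le\delta,\qquad h^r\ge n^{K-1}>Np,\qquad p^r\le n^{K+1},\qquad(p+1)^k<n.\tag{1}$$

Our hash functions take remainders of polynomials. The following lemma shows that they are nearly injective on every set of size at most $N$, although there are only $p$ of them.

**Lemma 1.** *Let $S$ be a set of at most $N$ polynomials over $\mathbb F_p$ of degree less than $2r$. For uniform $s\in\mathbb F_p$,*

$$\mathrm E_s\big|\{f\bmod(X-s)^r:f\in S\}\big|\ge(1-\delta)|S|.$$

Identify each $V_i$ with a set of polynomials of degree less than $b$. Let $Z$ be the space of polynomials of degree less than $r$, and put

$$\psi_s(a)=X^ra\bmod(X-s)^r\ \in Z.$$

A *cell* is a word $C\in(\mathbb F_p\cup\{*\})^k$ with at most two stars. A *state* of $C$ consists of an element $z\in Z$ and one vertex $a_i\in V_i$ for each starred position $i$. When there are two stars, the two vertices must be adjacent.

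Replacing a star at position $i$ by $s\in\mathbb F_p$ gives a *child* $C'$ of $C$. The projection $\pi$ from states of $C$ to states of $C'$ replaces $z$ by $z+\psi_s(a_i)$ and drops $a_i$. We write $\pi_*$ for summation over the fibers of $\pi$.

A weight vector $g$ has a coordinate $g_0$ and, for every cell $C$, a block $g_C$ indexed by the states of $C$. By (1), there are at most $d$ coordinates, and we add unused ones to reach exactly $d$. Consider the homogeneous equations

$$\begin{aligned}\pi_*g_C-g_{C'}&=0&&\text{for every cell $C$ and child $C'$},\\ \textstyle\sum_{z}g_C(z)-g_0&=0&&\text{for every cell $C$ without stars.}\end{aligned}\tag{2}$$

Their coefficients lie in $\{0,\pm1\}$, and each coordinate occurs in at most $n$ scalar equations.

We draw a test vector $v\sim\mathcal T$ in one of two ways, each with probability $1/2$:

1. Take a uniformly random standard basis vector of $\mathbb R^d$.
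2. Add the coefficient vectors of all scalar equations in (2) with independent random signs, and divide by $n\sqrt d$.

In both cases $\|v\|\le1$.

**Lemma 2.** *Let $\beta=1/(n^2d)$ and $\rho=n^{-6}/2$.*

*(a) If the graph has a $k$-clique, there is $w\in\{0,1\}^d$ with $w_0=1$ and at most $n$ ones, such that $\langle w,v\rangle\in\{0,1\}$ always and $\Pr[\langle w,v\rangle\ne0]\le n/d$.*

*(b) Otherwise,*

$$\Pr_{v\sim\mathcal T}\big[|\langle g,v\rangle|\ge\beta|g_0|\big]\ge\rho\qquad\text{for every }g\in\mathbb R^d.\tag{3}$$

**Remark:** Part (b) places no restriction on the signs or the norm of $g$. This matters because we will apply it to the gradient of an arbitrary polynomial.

### 3.4. From Linear Classifiers to Polynomials and Kernels

The next lemma is the main step. It applies to any distribution satisfying (3), and its loss is only polynomial in the degree.

**Lemma 3.** *Suppose that $\mathcal T$ satisfies (3). Let $\lambda>0$, $\alpha=\lambda\beta/10$, and*

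$$u=\lambda\sum_{i=1}^T(\cos\theta_i)v_i,$$

*where the $v_i\sim\mathcal T$ and the uniform angles $\theta_i$ are all independent. For every $D\ge1$ and every polynomial $P$ of degree at most $D$,*

$$\Pr\big[\operatorname{sign}P(u+\alpha e_0)\ne\operatorname{sign}P(u-\alpha e_0)\big]\le\frac{10^4D^3}{\rho\,T^{1/4}}.$$

To pass to kernels, we append random coordinates to each instance. Wide kernels are close to polynomials. Narrow radial kernels are negligible, because independent instances are far apart.

**Lemma 4.** *Let $x\in\mathbb R^{2d}$ be a random vector with $\|x\|\le1/2$, whose last $d$ coordinates are independent and uniform on $\{\pm1/(4\sqrt d)\}$. Let $L$ be an integer with $M\le L\le d$. For every $\kappa\in\mathcal K_M$ and $f\in\mathcal H_\kappa$, there is a polynomial $P$ of degree at most $30L$ such that*

$$\mathrm E|f(x)-P(x)|\le2e^{-L/8}\|f\|_{\mathcal H_\kappa}.$$

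## 4. The Reduction

In this section, we prove Theorems 1 and 2 and Corollary 1. Given $\varepsilon$, apply Section 3.3 with $K=2\lceil51/\varepsilon\rceil$, and set

$$T=n^{48},\qquad\lambda=\frac1{8T},\qquad\alpha=\frac{\lambda\beta}{10},\qquad\Gamma=n^{104},\qquad\gamma=n^{-(K+56)}.$$

Since $102\le\varepsilon(K+56)\le160$, we have $\gamma^{-\varepsilon}\ge n^{102}$ and $M\le\sqrt n$.

To generate an example, independently draw a uniform label $y$, test vectors $v_1,\dots,v_T\sim\mathcal T$, uniform angles $\theta_1,\dots,\theta_T$, and a uniform $\omega\in\{\pm1\}^d$. Let $t_i=\lfloor\Gamma\cos\theta_i\rfloor/\Gamma$ and

$$x=\Big(\alpha ye_0+\lambda\sum_{i=1}^Tt_iv_i,\ \ \frac{\omega}{4\sqrt d}\Big).\tag{4}$$

Then $\|x\|\le\alpha+1/8+1/4\le1/2$, and the dimension is $2d\le1/\gamma$. The coordin are rational with $O(K\log n)$ bits. The distribution can be sampled in time $n^{O(K)}$, up to a statistical error of $2^{-n}$.

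**If there is a clique.** Take $w$ from Lemma 2(a), extended by zeros. We have

$$\langle w,x\rangle\in\alpha y+(\lambda/\Gamma)\mathbb Z.$$

Since $\beta\le1/\Gamma$, the spacing $\lambda/\Gamma$ is at least $2\alpha$. Hence $|\langle w,x\rangle|\ge\alpha$ always, and $w/\|w\|_1$ has margin at least

$$\frac\alpha n=\frac1{80n^{K+55}}\ge\gamma.$$

The label is correct whenever all the $\langle w,v_i\rangle$ vanish. The noise level is therefore at most

$$Tn/d=\gamma n^{101}\le\gamma^{1-\varepsilon}.$$

Thus (4) is $(\gamma,\gamma^{1-\varepsilon})$-noisy.

**If there is no clique.** Let $x_+$ and $x_-$ be the instances obtained from the two labels, with all other random choices shared. Fix a polynomial $P$ of degree at most $n$, and condition on $\omega$. If the cosines were not rounded, Lemma 3 would bound the probability of different signs at $x_+$ and $x_-$ by $2\cdot10^4n^{-3}$.

We now round the cosines one at a time. With everything else fixed, $P$ is a univariate polynomial of degree at most $n$ in the current coefficient. If it is identically zero, rounding changes nothing. Otherwise its sign can change only when the rounding interval contains a root, and there are at most $n$ such intervals. Each has probability at most $\pi^{-1}\arccos(1-1/\Gamma)\le\Gamma^{-1/2}$. Over both labels and all $T$ coefficients, rounding therefore adds at most $2Tn\Gamma^{-1/2}=2n^{-3}$.

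Let $H$ be any function of the signs of at most $\sqrt n$ polynomials of degree at most $n$. For large $n$, the union bound gives $\Pr[H(x_+)\ne H(x_-)]\le1/n$. When the two predictions agree, exactly one is correct. Hence

$$\Pr[H(x)=y]\le\frac12+\frac1{2n}.\tag{5}$$

In particular, (5) holds for all $H\in\mathcal P_M$.

For $f\in\mathcal F_M$, apply Lemma 4 to each summand with $L=\lfloor n/30\rfloor$. Adding the approximations and the bias gives a polynomial $P$ of degree at most $n$ with $\mathrm E|f-P|\le2e^{M-L/8}$. If $yf(x)\ge1/2$, then either $yP(x)>0$ or $|f(x)-P(x)|\ge1/2$. By (5) and Markov's inequality,

$$\Pr[yf(x)\ge1/2]\le\frac12+\frac1{2n}+4e^{M-L/8}\le\frac12+\frac1n.\tag{6}$$

**Deciding the graph.** Run a supposed learner on (4), and reject if it exceeds its time bound. Then test its output on fresh examples. A classifier $H$ passes an example if $H(x)=y$. A function $f$ passes if its computed value, multiplied by $y$, is at least $3/4$.

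If there is a clique, then with probability at least $2/3$ the output has a passing rate of at least $1/2+n^{-1/2}$. If there is none, (5) and (6) show that every output has a passing rate of at most $1/2+1/n$. A sample of size $O(n)$ separates these rates, and a constant number of repetitions reduces the error probability below $1/3$.

The running time is polynomial in the padded value of $n$, with an exponent independent of $k$. This contradicts Assumption 1 and proves both theorems. An algorithm as in Corollary 1 would distinguish the two cases directly. ∎

## 5. Conclusions

Assuming that Clique has no randomized fixed-parameter algorithm, we have determined the noise exponent of efficient learning over $\mathcal P_M$, and over $\mathcal F_M$ with an exponentially small margin. Noise of order $\gamma$ can be tolerated, and noise $\gamma^{1-\varepsilon}$ cannot. Adding more kernels from these families, or changing the training objective, does not alter this exponent.

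The result does not cover arbitrary output classifiers or arbitrary kernels. In particular, it leaves open what can be achieved with very narrow kernels along directions learned from the data. It also uses instance-dependent noise, so it does not conflict with good performance under independent uniform label flips.

## Supplementary Material

We will twice use the following consequence of the Paley–Zygmund inequality. For a real vector $a$ and independent uniform signs $\xi_i$, the bound $\mathrm E\langle a,\xi\rangle^4\le3\|a\|^4$ gives

$$\Pr\big[\langle a,\xi\rangle^2\ge\|a\|^2/2\big]\ge1/12.\tag{7}$$

### A. Proof of Lemma 1

Put $\Delta=2r^2h\le\delta p$. We show that every nonempty $S$ contains an element whose remainder is shared with another element for at most $\Delta$ values of $s$. Removing that element and using induction proves the lemma.

For $Q\in\mathbb F_p[Y_0,\dots,Y_{r-1}]$ with all individual degrees less than $h$, write

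$$Q[f]=Q(f,f',\dots,f^{(r-1)}).$$

This polynomial in $X$ has degree less than $\Delta$. Requiring $Q[f]=0$ for all $f\in S$ imposes at most $N\Delta<h^r$ linear conditions on $h^r$ coefficients. Choose a nonzero solution $Q$ of least total degree. It is not constant.

Let $Y_j$ be the variable of largest index that occurs in $Q$, and let $R=\partial Q/\partial Y_j$. Since $h<p$, we have $R\ne0$. By minimality, $R[f]\ne0$ for some $f\in S$. Thus $R[f](s)\ne0$ for all but at most $\Delta$ values of $s$.

Fix such an $s$, and suppose that $\tilde f\in S$ has the same remainder as $f$. Their derivatives of order at most $j$ agree at $s$. Differentiating $Q[f]=0$ a total of $l\ge1$ times gives

$$R[f]\,f^{(j+l)}+Q_l(f,\dots,f^{(j+l-1)})=0,$$

where $Q_l$ depends only on $Q$ and $l$. The same identity holds for $\tilde f$, and $R[\tilde f](s)=R[f](s)\ne0$. By induction on $l$, all derivatives of $f$ and $\tilde f$ agree at $s$. Their degrees are less than $p$, so Taylor's formula gives $f=\tilde f$. ∎

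### B. Proof of Lemma 2

**(a)** Let $a_1,\dots,a_k$ be a clique. For each cell $C$, select the state with

$$z=\sum_{i:C_i\ne*}\psi_{C_i}(a_i)$$

and with the clique vertices at its starred positions. Let $w_C$ be the indicator of that state, set $w_0=1$, and set the unused coordinates to zero. This vector satisfies (2), and by (1) it has at most $n$ ones. It is orthogonal to every test of the second kind, and a test of the first kind returns one of its coordinates.

**(b)** We may assume $g_0=1$. Obtain $\hat g_C$ from $g_C$ by keeping its $N$ entries of largest absolute value and setting the others to zero.

Suppose first that $\|g_C-\hat g_C\|_1>\delta$ for some $C$. Then at least $N$ entries have absolute value at least $\delta/d\ge\beta$. Tests of the first kind give (3), since $N/(2d)=\rho$.

Suppose next that one of the left-hand sides in (2), taken as a vector, has $\ell_1$ norm greater than $\delta$. Its $\ell_2$ norm is at least $\delta/\sqrt d$. By (7), tests of the second kind give

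$$\Pr\Big[|\langle g,v\rangle|\ge\frac{\delta}{\sqrt2\,nd}\Big]\ge\frac1{24},$$

which implies (3) for large $n$.

In the remaining case, we have

$$\|\pi_*\hat g_C-\hat g_{C'}\|_1\le3\delta\tag{8}$$

for every cell and child, and $\|\hat g_C\|_1\ge1-2\delta$ for every cell without stars. We show that the graph then has a clique.

*Removing the signs.* Let $\mu_C=|\hat g_C|$. For a child $C'$, let $\operatorname{col}(C,C')$ be the mass of $\mu_C$ that remains after one heaviest state is removed from each fiber of $\pi$. Then

$$\operatorname{col}(C,C')=\int_0^\infty\big(|S_t|-|\pi(S_t)|\big)\,dt,\qquad S_t=\{\mu_C>t\}.$$

Each $S_t$ has at most $N$ elements. Also, $z+\psi_s(a_i)$ is the remainder modulo $(X-s)^r$ of $z+X^ra_i$, a polynomial that determines $(z,a_i)$. We apply Lemma 1, separately for each value of the retained vertex if there is one. For a fixed star and a uniform replacement $s$, this gives

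$$\mathrm E_s\operatorname{col}(C,C')\le\delta\|\mu_C\|_1.\tag{9}$$

In any fiber, the absolute value of the signed sum is at least the largest absolute value minus all the others. Together with (8), this yields

$$e(C,C'):=\|\pi_*\mu_C-\mu_{C'}\|_1\le2\operatorname{col}(C,C')+3\delta.\tag{10}$$

*Comparing masses.* Let $\sigma\in\mathbb F_p^k$ be uniform. Write $\sigma^i$ and $\sigma^{ij}$ for the cells obtained by starring the indicated positions, and put $W=\mathrm E\|\mu_\sigma\|_1\ge1/2$.

Let $(C,C')$ be $(\sigma^i,\sigma)$ or $(\sigma^{ij},\sigma^i)$. Given $C$, the replaced symbol is uniform. Since $\pi_*$ preserves the mass of $\mu_C$, inequalities (9) and (10) give

$$(1-2\delta)\,\mathrm E\|\mu_C\|_1\le\mathrm E\|\mu_{C'}\|_1+3\delta.$$

Applying this at most twice shows that $\mathrm E\|\mu_C\|_1\le2W$. For both kinds of pairs, therefore,

$$\mathrm E\operatorname{col}(C,C')\le2\delta W,\qquad\mathrm E\,e(C,C')\le10\delta W.\tag{11}$$

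*Finding the clique.* For a state $z$ of $\sigma$, let $a_i(z)$ be the vertex in a heaviest state of $\sigma^i$ that projects to $z$. Call the other states in that fiber *wrong*. The wrong states of $\sigma^i$ have total mass $\operatorname{col}(\sigma^i,\sigma)$.

Let $B_{ij}$ be the set of $z$ for which $a_i(z)$ and $a_j(z)$ are not adjacent. The two routes from $\sigma^{ij}$ to $\sigma$ give the same projection, and the vertices in a state of $\sigma^{ij}$ are adjacent. Hence every state of $\sigma^{ij}$ above $B_{ij}$ projects to a wrong state of $\sigma^i$ or of $\sigma^j$. The mass of these states is at most

$$\operatorname{col}(\sigma^i,\sigma)+\operatorname{col}(\sigma^j,\sigma)+e(\sigma^{ij},\sigma^i)+e(\sigma^{ij},\sigma^j).$$

The quantity $\mu_\sigma(B_{ij})$ exceeds that mass by at most $e(\sigma^{ij},\sigma^i)+e(\sigma^i,\sigma)$. By (11), $\mathrm E\,\mu_\sigma(B_{ij})\le44\delta W$, and so

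$$\mathrm E\,\mu_\sigma\Big(\bigcup_{i<j}B_{ij}\Big)\le22k^2\delta W<W.$$

For some $\sigma$, some $z$ therefore lies outside every $B_{ij}$. The vertices $a_1(z),\dots,a_k(z)$ form a clique. ∎

### C. Proof of Lemma 3

We need two facts about a real trigonometric polynomial $G$ of degree at most $D$. Say that $G$ is *steep* at $\phi$ if $|G'(\phi)|>|G(\phi)|/10$.

**Fact 1.** *If $G$ is not constant and $|G(\phi_0)|\le|G'(\phi_0)|$ for some $\phi_0$, then $G$ is steep on at least a $1/(2\pi D)$ fraction of the circle.*

Let $B=\max|G'|>0$. The hypothesis gives $\max|G|\le(1+\pi)B<5B$. Bernstein's inequality, applied to $G'$, gives $\max|G''|\le DB$. Within distance $1/(2D)$ of a maximizer of $|G'|$, we thus have $|G'|\ge B/2>|G|/10$.

**Fact 2.** *If $G$ is not identically zero, then $\mathrm E_\phi|G'(\phi)/G(\phi)|^{1/2}\le5D$.*

Write $G(\phi)=e^{-\mathrm iD\phi}Q(e^{\mathrm i\phi})$, where $Q$ has at most $2D$ complex roots $z_j$. Then

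$$|G'/G|\le D+\sum_j|e^{\mathrm i\phi}-z_j|^{-1}.$$

A disc of radius $t<1$ contains at most a $t$ fraction of the unit circle. Integrating this tail bound gives $\mathrm E|e^{\mathrm i\phi}-z_j|^{-1/2}\le2$. Subadditivity of the square root now gives the bound $\sqrt D+4D\le5D$.

Let $\zeta$ be the probability in the lemma.

*A large derivative in the label direction.* Suppose that the signs at $u\pm\alpha e_0$ differ. The function $\phi\mapsto P(u+\alpha\cos\phi\,e_0)$ is then non-constant and has a zero, so Fact 1 applies. Draw an independent uniform $\phi$ and let $u'=u+\alpha\cos\phi\,e_0$. With probability at least $\zeta/(2\pi D)$,

$$\alpha|\partial_0P(u')|>|P(u')|/10.\tag{12}$$

*A large derivative along a fresh test.* Draw an independent $v_{T+1}\sim\mathcal T$, and apply (3) to $g=\nabla P(u')$. Conditional on (12), with probability at least $\rho$,

$$\lambda|\langle\nabla P(u'),v_{T+1}\rangle|\ge\lambda\beta|\partial_0P(u')|>|P(u')|.$$

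On this event, the function $\theta\mapsto P(u'+\lambda\cos\theta\,v_{T+1})$ satisfies the hypothesis of Fact 1 at $\theta=\pi/2$.

Draw one more uniform angle $\theta_{T+1}$, and define

$$F(\theta_1,\dots,\theta_{T+1})=P\Big(\alpha\cos\phi\,e_0+\lambda\sum_{i=1}^{T+1}(\cos\theta_i)v_i\Big).$$

We have shown that $F$ is steep in its last coordinate with probability at least $\zeta\rho/(2\pi D)^2$. Let $U$ be the number of indices $i$ with $|\partial_iF|>|F|/10$. The pairs $(\theta_i,v_i)$ are exchangeable, so

$$\frac{\mathrm EU}{T+1}\ge\frac{\zeta\rho}{(2\pi D)^2}.\tag{13}$$

*Few coordinates can be steep.* Condition on $\phi$ and all the $v_i$. If $F$ is identically zero, then $U=0$. Otherwise $F\ne0$ almost everywhere.

Draw uniform signs $\xi\in\{\pm1\}^{T+1}$. The function $t\mapsto F(\theta+t\xi)$ is a trigonometric polynomial of degree at most $D$, and $\theta+t\xi$ is uniform on the torus for each $t$. Averaging Fact 2 gives

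$$\mathrm E_{\theta,\xi}\big|\langle\nabla F,\xi\rangle/F\big|^{1/2}\le5D.$$

On the other hand, $\|\nabla F\|^2\ge UF^2/100$. By (7), the left-hand side is at least $\frac1{12}\mathrm E(U/200)^{1/4}$. Hence $\mathrm EU^{1/4}\le230D$. Since $U\le T+1$, removing the conditioning gives

$$\frac{\mathrm EU}{T+1}\le\frac{\mathrm EU^{1/4}}{(T+1)^{1/4}}\le\frac{230D}{T^{1/4}}.$$

Combining this with (13), and using $230(2\pi)^2<10^4$, proves the lemma. ∎

### D. Proof of Lemma 4

Assume $\|f\|_{\mathcal H_\kappa}=1$. For any feature map of $\kappa$, we can write $f$ as the inner product of that map with a vector of norm at most one.

**(K1)** Use the feature map $\bigoplus_j\sqrt{c_j}(Ax)^{\otimes j}$. The terms of degree greater than $L$ have total norm at most $2^{-L}$. Discarding them gives the required polynomial.

**(K3)** We use only that $z=Ax$ satisfies $\|z\|^2\le L$. The feature map

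$$e^{-\|z\|^2}\bigoplus_j\sqrt{2^j/j!}\;z^{\otimes j}$$

gives $f=e^{-\|z\|^2}R(z)$ for a power series $R$. Let $R_J$ be its truncation at degree $J=10L$. By the Cauchy–Schwarz inequality,

$$|R_J|\le e^L,\qquad|R-R_J|^2\le\sum_{j>J}\frac{(2L)^j}{j!}\le2^{-J}e^{4L}.$$

On $[0,L]$, the degree-$J$ Taylor polynomial $E_J(t)$ of $e^{-t}$ has error at most $L^{J+1}/(J+1)!\le2^{-J}e^{2L}$. Therefore $P=E_J(\|z\|^2)R_J(z)$ has degree at most $30L$, and

$$|f-P|\le2^{-5L}e^{2L}+2^{-10L}e^{3L}\le e^{-L}.$$

**(K2)** Use the direct integral of the Gaussian feature maps. This gives $f=\int f_t\,d\nu(t)$ with $\int\|f_t\|^2d\nu(t)\le1$.

For $t\le4L$, the preceding argument applies with $A=\sqrt t\,I$. Integrating the resulting polynomials approximates this part of $f$ to within $e^{-L}$.

The remaining part $\bar f$ has norm at most one for the kernel

$$\bar\kappa(x,x')=\int_{t>4L}e^{-t\|x-x'\|^2}d\nu(t)\le e^{-4L\|x-x'\|^2}.$$

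Let $x'$ be an independent copy of $x$. Using only the last $d$ coordinates, and the inequality $(1+e^{-a})/2\le e^{-a/4}$ for $0\le a\le2$, we obtain

$$\mathrm E\,\bar\kappa(x,x')^2\le\Big(\frac{1+e^{-2L/d}}2\Big)^d\le e^{-L/2}.$$

The left-hand side is the squared Hilbert–Schmidt norm of the second-moment operator of the features of $\bar\kappa$. This norm bounds the operator norm, so $\mathrm E\bar f^2\le e^{-L/4}$ and $\mathrm E|\bar f|\le e^{-L/8}$. Adding the two errors completes the proof. ∎
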